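# Generic Identification of the Causal Effect on the Variance with and without the Total Effect in Gaussian Linear Structural Equation Models Confounded Only at the Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Gaussian linear structural equation model with a known directed acyclic graph and a single treatment. The errors of the other variables are mutually uncorrelated, but a specified set of them may be arbitrarily correlated with the treatment. We ask when the causal effect on the variance can be identified although the total effect cannot. For each of the two quantities, we give necessary and sufficient conditions for generic identifiability and for generic identifiability up to finitely many values. The conditions can be checked in deterministic polynomial time. For example, take a chain of five or more variables, each affected by and confounded with the treatment. Then every causal effect of the treatment on a variance is generically identifiable, and none of its total effects is. As a by-product, we characterize generic finite identifiability of directed Gaussian graphical models with one latent source that is a parent of all observed variables.

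Keywords: Causal effect on the variance, Confounding, Generic identifiability, Path diagram, Total effect.
2020 MSC: Primary 62D20, Secondary 62H22

## 1. Introduction

### 1.1. Background

Linear structural equation models (linear SEMs) describe how an outcome $Y$ responds when a treatment $X$ is held at a value $x$ (Pearl, 2009). The total effect $\tau_{yx}$ is the slope of the resulting mean. The causal effect on the variance is $\sigma_{yy|x}=\mathrm{var}(Y|\mathrm{do}(X=x))$. It matters whenever the purpose of an intervention is to stabilize a process (Kuroki and Miyakawa, 2003; Kuroki, 2012; Gische and Voelkle, 2022).

Tezuka and Kuroki (2023) obtained an unbiased estimator of $\sigma_{yy|x}$ when a back-door set is observed. Their equation (26) gives the identity

$$\sigma_{yy|x}=\sigma_{yy.x}+(\beta_{yx.x}-\tau_{yx})^2\sigma_{xx}, \tag{1}$$

where $\beta_{yx.x}$ and $\sigma_{yy.x}$ are the slope and the residual variance in the simple regression of $Y$ on $X$. In that setting the total effect is identified first, and the variance is derived from it. However, the confounding bias $\beta_{yx.x}-\tau_{yx}$ enters (1) only through its square. This suggests a question: *for which graphs is the causal effect on the variance identifiable although the total effect is not?*

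Work on identification in linear SEMs has concentrated on path coefficients and total effects. The half-trek conditions of Foygel et al. (2012) leave a gap between sufficiency and necessity. Complete algebraic methods are not known to run in polynomial time (García-Puente et al., 2010; Dörfler et al., 2024; see also Hollering et al., 2026). Complete polynomial-time solutions are available for tree-shaped models, in which each variable has at most one parent (Gupta and Bläser, 2024; see also the recent preprint [6]).

Two papers are closest to the present one. García-Puente et al. (2010) found by computer algebra that, in the four-variable model of Section 1.2, the path coefficients have two possible values while the error variances are identifiable. In our terms, this is an instance of the phenomenon in question. Leung et al. (2016), extending Stanghellini and Wermuth (2005), studied the algebraically related model with one latent source. They gave a sufficient condition and a necessary condition for identifiability up to finitely many values. These two conditions leave 578 of the 3896 six-vertex graphs in their Table 1 undecided.

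This paper answers the question for Gaussian models in which the directed acyclic graph is arbitrary and all confounding involves the single treatment. Theorem 1 characterizes generic identifiability of $\sigma_{yy|x}$ and of $\tau_{yx}$, both uniquely and up to finitely many values. To our knowledge, the characterization is new for the total effect as well. Corollary 2 closes the gap left by Leung et al. (2016).

### 1.2. Motivating Example

Suppose that an operator adjusts a setting $X$, with $\sigma_{xx}=1$, in response to unrecorded disturbances. Three characteristics of the product satisfy $V_i=\alpha_iX+\epsilon_i$. The errors are mutually uncorrelated, and $\delta_i=\mathrm{cov}(X,\epsilon_i)$ is unknown. No back-door set or instrument is available.

Replacing $(\alpha_i,\delta_i)$ by $(\alpha_i+2\delta_i,-\delta_i)$ for all $i$ leaves the observed distribution unchanged, so no total effect is identifiable. On the other hand, the partial covariances are $\sigma_{ij.x}=-\delta_i\delta_j$ for $i\ne j$. As in one-factor analysis, it follows that

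$$\mathrm{var}(V_1|\mathrm{do}(X=x))=\sigma_{11.x}-\frac{\sigma_{12.x}\,\sigma_{13.x}}{\sigma_{23.x}} \tag{2}$$

whenever $\sigma_{23.x}\neq0$.

For instance, let the $V_i$ be uncorrelated with $X$, with variances $3/4$ and covariances $-1/4$. Then (2) shows that freezing the setting would raise each variance to $1$. Thus the data show that the adjustments are useful, but they cannot tell whether the total effects are $1/2$ or $-1/2$.

## 2. Preliminaries

### 2.1. Linear Structural Equation Model

Let $G$ be a directed acyclic graph (DAG) on $\{0,1,\dots,p\}$ in which $0$ has no parent. Write $\mathrm{pa}(i)$ and $\mathrm{ch}(i)$ for the parents and children of $i$, and put $V_0=X$. We center all variables and standardize $\sigma_{xx}=1$.

**Definition 1** (model). For $S\subseteq\{1,\dots,p\}$, the model $(G,S)$ is

$$V_i=\sum_{j\in\mathrm{pa}(i)}\alpha_{ij}V_j+\epsilon_i,\qquad i=1,\dots,p. \tag{3}$$

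Here $(X,\epsilon_1,\dots,\epsilon_p)$ is Gaussian, the $\epsilon_i$ are mutually uncorrelated with variances $\omega_i>0$, and $\delta_i=\mathrm{cov}(X,\epsilon_i)$ is zero for $i\notin S$. The only other restriction is positive definiteness, that is, $\sum_i\delta_i^2/\omega_i<1$. □

No equation for $X$ is specified. If $S=\{1,\dots,p\}$, the treatment may depend on all the other variables and disturbances, even through feedback. In the language of mixed graphs, $(G,S)$ is the model obtained by adding $X\leftrightarrow V_i$ to $G$ for $i\in S$. The intervention $\mathrm{do}(X=x)$ sets $V_0=x$ in (3).

Let $Y$ be one of $V_1,\dots,V_p$, and let $T$ consist of those $a\in S$ for which $V_a$ is $Y$ or an ancestor of $Y$. Solving (3) gives $Y=\tau_{yx}X+\sum_a\ell_a\epsilon_a$, where $\ell_a$ is the total effect of $V_a$ on $Y$, taken as $1$ for $Y$ itself. Hence

$$\gamma:=\beta_{yx.x}-\tau_{yx}=\sum_{a\in T}\ell_a\delta_a,\qquad \sigma_{yy|x}=\mathrm{var}(Y-\tau_{yx}X)=\sigma_{yy.x}+\gamma^2. \tag{4}$$

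If $T$ is empty, both quantities are identified by simple regression. We therefore assume $T\ne\emptyset$.

### 2.2. Identifiability

Two parameter points are *equivalent* if they give the same covariance matrix of $(V_0,\dots,V_p)$.

**Definition 2** (generic identifiability). A quantity is *generically identifiable* if, for Lebesgue almost every parameter point, it has the same value at all equivalent points. It is *generically finitely identifiable* if, for almost every point, it takes finitely many values at the equivalent points. □

## 3. Results

Number the vertices in a topological order in which $0$ is followed first by the ancestors of $Y$ and by $Y$ itself. Then $T$ is an initial segment of $S$. Put $S_0=S\cup\{0\}$.

Attach two *symbols* $i$ and $i^*$ to each $i\in S$, and one symbol $0=0^*$ to the treatment. Set $(i^*)^*=i$.

**Definition 3** (lists). For $j=0,\dots,p$, let $K_j=(\{j\}\cup\mathrm{ch}(j))\cap S_0$. If $K_j\neq\emptyset$, let $i_1<i_2<\cdots$ be the elements of $S\setminus K_j$ that exceed $\min K_j$. Each of them gives one *list*:

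$$\{c\in K_j:c<i_1\}\cup\{i_1^*\},\qquad \{i_{k-1}^*\}\cup\{c\in K_j:i_{k-1}<c<i_k\}\cup\{i_k^*\}\quad(k\ge2). \tag{5}$$

Lists arising from different $j$ are counted separately. □

Each list covers an interval of $S_0$, and only its end vertices can carry a star.

We group the symbols into *classes*, starting from singletons. To *contract* a set $U$ of symbols is to merge all classes that meet $U$, and also all classes that meet $U^*$. Every set that we contract covers an interval of $S_0$. We use the following terms.

- A *block* is the interval of vertices underlying a class $u$ and its partner $u^*$. It is *closed* if $u=u^*$ and *open* otherwise. Initially $\{0\}$ is closed and every other vertex is an open block.
- A *run* is a nonempty set of consecutive blocks. It *contains* a list if it contains all the vertices of that list.
- A list is *live* if it meets at least two classes.

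**Definition 4** (reduction). Apply the following rules until neither applies.

1. If some nonempty family $F$ of live lists meets at most $|F|+1$ classes, take an inclusion-minimal such family and contract its union.
2. If Rule 1 does not apply and some run contains more live lists than open blocks, take a minimal such run and contract the set of all its symbols.

At the end, a run is called *tight* if it contains equally many live lists and open blocks. □

Intuitively, the symbol $i$ stands for the factor by which an equivalent model rescales the term $\ell_i\delta_i$ in (4). Each list is a linear equation, and each open block carries one unknown.

**Theorem 1.** *In the model $(G,S)$ with $T\neq\emptyset$, the reduction can be carried out in deterministic polynomial time. Whatever choices are made in it, its final blocks have the following properties.*

*(a) $\sigma_{yy|x}$ is generically identifiable if and only if $T$ lies in one closed block.*

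*(b) $\tau_{yx}$ is generically identifiable if and only if $T\cup\{0\}$ lies in one closed block.*

*(c) If every open block that meets $T$ lies in a tight run, then both quantities are generically finitely identifiable. Otherwise, at almost every parameter point, each takes a whole interval of values at equivalent points.*

*When the condition in (a) or (b) fails, identification fails on a nonempty open set of parameter points.* □

The proof is given in the Appendix. Parts (a) and (b) answer our question.

**Corollary 1.** *In the model $(G,S)$, the causal effect on the variance is generically identifiable while the total effect is not if and only if $T$ is nonempty and lies in a closed block that does not contain $0$.* □

In this case, (4) identifies the exact size of the confounding bias, and

$$\tau_{yx}=\beta_{yx.x}\pm\sqrt{\sigma_{yy|x}-\sigma_{yy.x}}. \tag{6}$$

If $S\subseteq\mathrm{ch}(0)$, both signs are compatible with the data at every parameter point, because the variables $\epsilon_i-2\delta_iX$ are again mutually uncorrelated.

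Next, let $G'$ be a DAG on $\{1,\dots,p\}$ with coefficient matrix $A$. Put $L=(I-A)^{-1}$ and $\Omega=\mathrm{diag}(\omega_i)$. The model of Leung et al. (2016), in which one latent source is a parent of every vertex, has covariance matrix $L(\Omega+\delta\delta')L'$.

**Corollary 2.** *Form $G$ by adding $0$ to $G'$ as a parent of every vertex, and take $S=\{1,\dots,p\}$ in any topological order. The map $(A,\Omega,\delta)\mapsto L(\Omega+\delta\delta')L'$ is generically finite-to-one if and only if the reduction ends with equally many live lists and open blocks.*

*Proof.* In $(G,S)$, the coefficients $\alpha_{i0}$ can match any regression of $(V_1,\dots,V_p)$ on $X$. So the equivalence classes correspond to the fibers of the residual covariance matrix $L(\Omega-\delta\delta')L'$. By Step 4 of the Appendix, their generic dimension is the number of open blocks minus the number of live lists. Substituting $\sqrt{-1}\,\delta$ for $\delta$ does not change the generic rank of the Jacobian. Finally, a polynomial map is generically finite-to-one exactly when its Jacobian generically has full column rank (Leung et al., 2016, Lemma 1.1). □

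## 4. Examples

In all examples, $S=\{1,\dots,p\}$. In the first three, $X$ is a parent of every variable, so no total effect of $X$ is generically identifiable.

**Example 1** (chain). Take $1\to2\to\cdots\to p$ with $p\ge5$. The lists $\{i^*,(i+1)^*\}$ for $i\ge3$ make $\{3,\dots,p\}$ one block. The list $\{3,4,5^*\}$ closes it, and $\{2,3,4^*\}$ and $\{1,2,3^*\}$ then add the vertices $2$ and $1$. Hence every causal effect on the variance is generically identifiable. For $p=4$, no open block lies in a tight run, so none of them is even finitely identifiable.

**Example 2** (finitely many values). Take $1\to3$, $2\to3$, $3\to4$ and $3\to5$. Besides $\{0\}$, the reduction ends with open blocks $\{1,2\}$ and $\{3\}$ and a closed block $\{4,5\}$. The live lists are $\{2^*,3,4^*\}$ and $\{2,3,4^*\}$, so these three blocks form a tight run. Each causal effect on the variance is generically finitely identifiable but not generically identifiable. The sufficient condition of Leung et al. (2016) does not cover this graph.

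**Example 3** (Rule 2 is needed). Let $p=7$, with $j\to i$ for $1\le j<i$ unless $i-j\in\{2,4\}$. The lists are $\{j,j+1,(j+2)^*\}$ for $1\le j\le5$ and $\{j^*,j+1,(j+2)^*\}$ for $3\le j\le5$. Read from right to left, each list brings a new symbol, so Rule 1 does not apply. The run $3,\dots,7$ contains six lists and five open blocks, and Rule 2 closes it. Rule 1 then adds $2$ and $1$. Every causal effect on the variance is generically identifiable.

**Example 4** (missing direct effects). For $0\to1\to2\to3$, the final blocks are $\{0\}$, $\{1\}$ and $\{2,3\}$. The last two are open, and two lists remain live. Both quantities are generically finitely identifiable, and neither is generically identifiable. This agrees with Example 7 of García-Puente et al. (2010), due to Brito, where the model is shown to be two-to-one.

## 5. Conclusion

For a single treatment that is involved in all the confounding, we characterized generic identifiability of the causal effect on the variance and of the total effect. The two conditions differ only in whether one closed block contains the treatment. Observational data can therefore show whether holding a treatment fixed would stabilize a process, even when they cannot determine the sign of its effect.

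The theorem does not cover joint interventions, correlations among the errors $\epsilon_i$, or restrictions on the equation of $X$ beyond the choice of $S$. It also concerns identification only. Estimation needs separate study, since formula (2) is unstable when its denominator is small.

## Appendix: Proof of Theorem 1

We use elementary facts on the dimension of semialgebraic sets (Bochnak et al., 1998) and the following theorem.

**Lemma 1** (Rado, 1942). *Let $\mathcal L_1,\dots,\mathcal L_m$ be subspaces of a finite-dimensional real vector space, each with a given finite spanning set. One can choose linearly independent vectors, one from each spanning set, if and only if $\dim\sum_{k\in F}\mathcal L_k\ge|F|$ for every $F\subseteq\{1,\dots,m\}$.*

Since minors are polynomials, the same condition is equivalent to the independence of generic vectors, one from each subspace.

### Step 1: Equations for the equivalent parameter points

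Assume $\delta_i\ne0$ for $i\in S$, and put $d_i=\delta_i/\omega_i$ and $w_i=\delta_i^2/\omega_i$. Also put $d_0=-1$, $\epsilon_0=X$ and $z_0=1$.

An equivalent point amounts to a system of mutually uncorrelated variables $\tilde\epsilon_i\in\epsilon_i+\mathrm{span}\{V_j:j\in\mathrm{pa}(i)\}$ with $\mathrm{cov}(X,\tilde\epsilon_i)=0$ for $i\notin S$. For $i\notin S$, both $\epsilon_i$ and $\tilde\epsilon_i$ are the residual of $V_i$ on $V_0,\dots,V_{i-1}$, so they agree.

The span $H$ of all the $\tilde\epsilon_i$ is a hyperplane of $\mathrm{span}(V_0,\dots,V_p)$ that does not contain $X$. Hence, for $i\in S$, there is a unique real $z_i$ with

$$\zeta_i=\epsilon_i+\delta_i(z_i-1)X\in H.$$

The $\tilde\epsilon_i$ with $i\in S$ are the Gram–Schmidt residuals of the $\zeta_i$. Conversely, any real numbers $z_i$ define in this way a system with all the required properties, except possibly the restriction to parents. Since $Y-\tilde\tau_{yx}X\in H$, the bias at the new point is $\tilde\gamma=\sum_{a\in T}\ell_a\delta_az_a$. Thus

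$$\tilde\gamma\mp\gamma=\sum_{a\in T}\nu_aw_a(z_a\mp1),\qquad\nu_a=\ell_a/d_a. \tag{7}$$

For $i\in S$, with sums over $c\in S$, $c<i$, put

$$P_i=1-\sum w_c>0,\qquad M_i=\sum w_cz_c,\qquad R_i=1+\sum w_cz_c^2>0.$$

The equations $M_ig+P_ih=\delta_i$ and $R_ig-M_ih=\delta_iz_i$ have a unique solution $(g_i,h_i)\neq(0,0)$. We claim that

$$\tilde\epsilon_i=\epsilon_i-\sum_{c\in S_0,\;c<i}d_c(g_iz_c-h_i)\,\epsilon_c. \tag{8}$$

By the difference of the two equations, the right side is $\zeta_i$ minus a combination of earlier $\zeta_c$. Its covariance with $X$ is $g_i$. Its covariance with an earlier $\epsilon_c$, $c\in S$, is $-\delta_c(z_c-1)g_i$. So it is uncorrelated with every earlier $\zeta_c$, which proves (8).

Define

$$z_{i^*}=\frac{h_i}{g_i}=\iota_i(z_i),\qquad \iota_i(t)=\frac{R_i-M_it}{M_i+P_it}. \tag{9}$$

The map $\iota_i$ is an involution of $\mathbb R\cup\{\infty\}$. For finite $s$ and $t$, the relation $s=\iota_i(t)$ means

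$$q_i(s,t):=1-st+\sum_{c\in S,\;c<i}w_c(z_c-s)(z_c-t)=0. \tag{10}$$

If $i'$ follows $i$ in $S$, then $q_{i'}(\cdot,z_i)=q_i(\cdot,z_i)$. For the first element of $S$, the involution is $t\mapsto1/t$, which fixes $z_0$. Therefore,

$$\text{if } i' \text{ follows } i \text{ in } S_0,\text{ then } \iota_{i'} \text{ exchanges } z_i \text{ with } z_{i^*} \text{ and } z_{i'} \text{ with } z_{i'^*}. \tag{11}$$

Put $\kappa_{jj}=d_j$ for $j\in S_0$, and $\kappa_{cj}=-d_c\alpha_{cj}$ for $c\in\mathrm{ch}(j)\cap S$. By (8), the restriction to parents says that

$$\sum_{c\in K_j,\;c<i}\kappa_{cj}(g_iz_c-h_i)=0$$

for every $j$ and every $i=i_k$ of Definition 3. Generically, $\bar\kappa_k=\sum_{c\in K_j,\,c<i_k}\kappa_{cj}$ is nonzero. The equation then forces $g_i\ne0$ and becomes $\sum_{c\in K_j,\,c<i_k}\kappa_{cj}z_c=\bar\kappa_kz_{i_k^*}$. Subtracting consecutive equations gives one equation for each list $E$:

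$$f_E(z):=\bar\kappa_{k-1}z_{i_{k-1}^*}+\sum_{c\in K_j\cap E}\kappa_{cj}z_c-\bar\kappa_kz_{i_k^*}=0, \tag{12}$$

where the first term is absent for $k=1$. Call $z$ a *solution* if it satisfies (9), is finite on unstarred symbols and on every list, and satisfies (12). Solutions correspond exactly to equivalent points, and the true point is $z\equiv1$.

The form $f_E$ belongs to the space $\mathcal L_E$ of linear forms on $E$ whose coefficients sum to zero. Use $\alpha$, $d$, $w$ and $(\omega_i)_{i\notin S}$ as parameters. Then $w$ ranges freely over the open simplex $\{w_i>0,\ \sum w_i<1\}$, while $f=(f_E)$ and $\nu$ depend only on $(\alpha,d)$. Generically, every $\nu_a$ is nonzero.

Every $f$ with nonzero coefficients occurs up to rescaling of the individual forms: choose the $\alpha_{cj}$ list by list. So the polynomial map from $(\alpha,d)$ and the scale factors to $f$ has dense image, and it is a submersion almost everywhere. We may therefore treat $(f,w)$ as free parameters, both for statements about almost every point and for statements about nonempty open sets.

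### Step 2: A counting lemma

Consider any stage of the reduction. On vectors that are constant on classes, we regard $f_E$ as a form in the class values. We use the following elementary fact.

**(F)** If a family of lists meets $m$ classes and cannot be split into two parts without a common class, then its spaces $\mathcal L_E$ span all zero-sum forms on these classes. This span has dimension $m-1$.

Name the two classes of each open block $J$ as $J^+$ and $J^-$. For a vector $v=(v_J)$ indexed by the open blocks, let $\hat v$ equal $\pm v_J$ on $J^\pm$ and $0$ on closed blocks. The *row* of a list $E$ is the form $\rho_E(v)=f_E(\hat v)$. For a family $F$, let $r(F)$ be the dimension spanned by all its rows as the $f_E$ vary in $\mathcal L_E$.

Call $F$ *connected* if it cannot be split into two parts without a common block. It then covers a run, with $n(F)$ open blocks, say. All possible rows of $F$ vanish at $v$ exactly when $\hat v$ is constant on each list of $F$. In that case $|\hat v|$ is constant on the run. Call $F$ *balanced* if this constant can be nonzero. Then $r(F)=n(F)-1$ if $F$ is balanced, and $r(F)=n(F)$ otherwise.

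**Lemma 2.** *If Rule 1 does not apply, every nonempty connected balanced family $F$ of live lists satisfies $|F|\le n(F)-2$.*

*Proof.* All blocks of the run are open. Each list meets one class in each block it covers, and $\hat v$ has the same sign on these classes. Link two lists if they meet two common classes, and call the resulting components groups. A group covering $m$ blocks meets exactly $m$ classes. Since Rule 1 does not apply, it has at most $m-2$ lists, which is the number of its inner (non-end) blocks.

An inner block of a group is inner for one of its lists, since otherwise the lists on its two sides could not be linked. If a block is inner for two lists, both contain its unstarred symbols. They then have the same sign and meet three common classes. So no block is inner for two groups. The run has $n(F)-2$ inner blocks, and the bound follows. □

### Step 3: Sufficiency in (a) and (b)

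We show by induction that, for almost every $(f,w)$, every solution is constant on the classes at every stage.

Suppose that a solution is constant on the current classes and on a set $U$ that covers an interval. By (11), two adjacent blocks share an involution that sends the value of each of their classes to the value of its partner. Hence the solution is also constant on $U^*$. It therefore suffices to prove constancy on each set contracted by a rule.

**Step 3-1: Rule 1.** Let $F$ be the chosen family. Every nonempty proper subfamily $F'$ meets at least $|F'|+2$ classes. So $F$ meets exactly $|F|+1$ classes and cannot be split into parts without a common class. By (F) and Lemma 1, its forms are generically independent. They then span all zero-sum forms on these classes, which forces the values to be equal.

**Step 3-2: Rule 2.** We need a dimension bound.

**Lemma 3.** *For almost every $(f,w)$, the following holds for all solutions $z$. Suppose that contractions divide an interval $\mathcal I$ of $S_0$ into blocks, $n'$ of them open, and that $z$ is constant on their classes. Then $z$ is nonconstant on at most $n'$ of the lists contained in $\mathcal I$.*

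*Proof.* The case $\mathcal I=\{0\}$ is trivial. Otherwise let $i$ be the first element of $\mathcal I\cap S$. Write

$$q_i(s,t)=P_i\{\varrho^2-(s-\mu)(t-\mu)\},\qquad \mu=-M_i/P_i,\qquad \varrho=(R_i/P_i+\mu^2)^{1/2}.$$

Replace $z$ on $\mathcal I$ by $(z-\mu)/\varrho$. This changes nothing if $0\in\mathcal I$, and it preserves (12) within $\mathcal I$ because the coefficients sum to zero. For $i'\in\mathcal I\cap S$, equation (10) becomes

$$P_i(1-st)+\sum_{i\le c<i'}w_c(z_c-s)(z_c-t)=0,$$

which involves no value of $z$ outside $\mathcal I$.

Now proceed from left to right. An open block has one free value, which determines its partner. A closed block has at most two possible values. So, for fixed $w$, the normalized values lie in a semialgebraic set of dimension at most $n'$ that does not depend on $f$.

Each list on which $z$ is nonconstant imposes a nontrivial linear condition on its own form $f_E$. With more than $n'$ such lists, the pairs $(z,f)$ form a set of dimension smaller than $\dim\prod_E\mathcal L_E$. Its projection to $f$ is a null set. There are finitely many choices of intervals, classes and lists, and Fubini's theorem completes the proof. □

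Let $\mathcal I$ be the run chosen by Rule 2, and let $z$ be a solution. Contract all live lists in $\mathcal I$ on which $z$ is constant. This divides $\mathcal I$ into new blocks, $n'$ of them open, on whose classes $z$ is constant. Let $n(B)$ be the number of old open blocks in a new block $B$.

If $B$ is open, the lists contracted in it form an empty or balanced family, so there are at most $n(B)-1$ of them by Lemma 2. If $B$ is closed and $B\ne\mathcal I$, there are at most $n(B)$ by minimality of $\mathcal I$. By Lemma 3, at most $n'$ live lists in $\mathcal I$ were not contracted. Adding these bounds contradicts the choice of $\mathcal I$, unless $\mathcal I$ has become one closed block. Thus $z$ is constant on all symbols of $\mathcal I$, and the induction is complete.

If $T$ lies in one final closed block, the first element $i$ of $S$ satisfies $z_i=z_{i^*}=1/z_i$. Hence $z\equiv1$ or $z\equiv-1$ on $T$, and $\tilde\gamma=\pm\gamma$. If the block contains $0$, the sign is positive. By (4), this proves sufficiency in (a) and (b).

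### Step 4: Local solutions and the proof of (c)

From now on, blocks and classes are the final ones, and families consist of live lists. Neither rule applies, so (F) and Lemma 2 give two properties.

**(P1)** For every nonempty family $F$, the spaces $\mathcal L_E$ span at least $|F|+1$ dimensions of forms in the class values.

**(P2)** $r(F)\ge|F|$ for every $F$. If $F$ is nonempty and connected and equality holds, then $r(F)=n(F)$.

By Lemma 1, the rows are generically independent. Call an open block $I$ *determined* if the coordinate $v_I$ is generically a combination of the rows. In that case, let $F_I$ be the family of lists with generically nonzero coefficient in this unique combination.

By independence, $F_I$ is connected and meets $I$. Its rows together with $v_I$ form a minimal generically dependent family, so Lemma 1 gives $r(F_I)=|F_I|$. Hence $F_I$ covers a tight run. Conversely, the rows in a tight run span all its coordinates. Thus an open block is determined exactly when it lies in a tight run.

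For a vector constant on classes, (11) shows that (9) need only be imposed at the first vertex of each block. It holds automatically on the block of $0$. Choose signs $\eta_J=\pm1$, with $+1$ on the block of $0$. On the other blocks write $z_{J^\pm}=\eta_Je^{\mu_J\pm v_J}$, with $v_J=0$ for closed $J$.

Apply the implicit function theorem to (10), from left to right, to solve for the $\mu_J$. This gives an analytic parametrization $z(v,w)$ in two situations, in both of which the relevant derivative is $-2$.

- For any $\eta$, it exists near $(v,w)=(0,0)$, and $z_{J^\pm}(v,0)=\eta_Je^{\pm v_J}$.
- For $\eta\equiv1$, it exists near $v=0$ for every $w$.

In the second situation, expanding (10) gives

$$z(v,w)=1+\hat v+\tfrac12b(v)+O(|v|^3),\qquad b_J(v)=v_J^2+\sum_{c\in S\text{ before }J}w_c(\hat v_c^2-v_J^2), \tag{13}$$

where $b$ takes the value $b_J$ on all symbols of $J$.

By Step 3, at almost every point the solutions near $z\equiv1$ are the zeros of the functions $f_E(z(v,w))$ for live $E$. Their differentials at $v=0$ are the rows. So these solutions form a manifold whose dimension is the number of open blocks minus the number of live lists. This argument holds for any topological order, as Corollary 2 requires.

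Suppose that an undetermined open block meets $T$. Then there is a tangent vector $v$, depending only on $f$, with $\hat v_a\ne0$ for some $a\in T$. By (7), the derivative of $\tilde\gamma$ along it is $\sum_a\nu_aw_a\hat v_a$, which is nonzero for almost every $w$. So $\tilde\gamma$ and $\tilde\gamma^2$ each take a whole interval of values.

Suppose instead that every open block meeting $T$ lies in a tight run. These runs and the blocks meeting $T\cup\{0\}$ together form an initial run. The equations contained in it involve only its own coordinates, and their rows span those coordinates. Hence all solutions near $z\equiv1$ equal $1$ on $T$.

It follows that $d\gamma$ generically lies in the span of the differentials of the observed covariances. By the Jacobian criterion for algebraic dependence, $\gamma$ is algebraic over the field that these covariances generate. It therefore takes finitely many values on almost every equivalence class. This proves (c).

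### Step 5: Necessity in (a) and (b)

By Step 4, we may assume that every open block meeting $T$ is determined.

We shall construct analytic families $z(f,w)$ satisfying (10) and (12). Here $f$ ranges over a nonempty open set, and $w$ ranges over a ball that meets the open simplex. It suffices to show that, for each such $f$ and all nonzero $\nu_a$, the relevant sums (7) are not identically zero in $w$. Indeed, Step 1 and analyticity then give a parameter point at which they are nonzero, and continuity gives an open set. For $\tau_{yx}$ we need $\tilde\gamma\neq\gamma$. For $\sigma_{yy|x}$ we also need $\tilde\gamma\ne-\gamma$.

**Step 5-1: Changing the sign of a closed block.** By (P2) and Lemma 1, each live list has a form $f_E^0=z_u-z_{u'}$ such that the resulting rows are independent. Add auxiliary equations $v_J=0$ to obtain a nonsingular square system.

For each live list, join the blocks of $u$ and $u'$ by an edge. No component of this graph contains two closed blocks, because a path between them would have more rows than open blocks.

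Fix a closed block $B$ with $0\notin B$. Put $\eta=-1$ on its component and $\eta=1$ elsewhere. Then $v=0$ solves the system at $(f^0,0)$, and the Jacobian is nonsingular because its rows have changed only in sign. We obtain an analytic family $z(f,w)$ near $(f^0,0)$. At $w=0$, it equals $-1$ on $B$ and $+1$ on every other closed block.

Suppose that all blocks meeting $T$ are closed and that the condition in (b) fails. Choose $B$ to meet $T$. Then $\tilde\gamma-\gamma$ has a nonzero linear term in $w$. If the condition in (a) also fails, $T$ meets a second closed block, and $\tilde\gamma+\gamma$ has a nonzero linear term too. This settles the case in which no open block meets $T$.

It remains to show that neither quantity is generically identifiable when a determined open block $I$ meets $T$.

**Step 5-2: $F_I$ meets at least two closed blocks.** Use the family of Step 5-1, with $B$ one of these blocks that does not contain $0$. We claim that $v_I(f,0)$ is not identically zero.

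Suppose that it is. Fix a generic $f$ near $f^0$, and let $D_E$ be the differential in $v$ of the equation for $E$ at the solution. Write the coordinate $v_I$ as $\sum_E\lambda_ED_E$ plus a combination of the auxiliary rows. Perturbing one form $f_E$ in a direction $\dot f_E\in\mathcal L_E$ gives

$$0=\dot v_I=-\lambda_E\dot f_E(z).$$

So $z$ is constant on every list with $\lambda_E\ne0$. At $w=0$ we have $dz_u=z_u\,d\hat v_u$, so for such a list $D_E$ is a nonzero multiple of $\rho_E$. By uniqueness of the representation of $v_I$, these lists include all of $F_I$.

Since $F_I$ is connected, $z$ has a single sign on its run. This contradicts the values $-1$ and $+1$ on two of its closed blocks, and the claim follows. Hence $z_a(f,0)\ne\pm1$ for $a\in I\cap T$ and all $f$ in some nonempty open set. Both sums (7) then have nonzero linear terms in $w$.

**Step 5-3: $F_I$ meets at most one closed block.** Take $\eta\equiv1$. We find a point $f^0$ at which a second solution branches off from $z\equiv1$.

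Add auxiliary equations $v_J=0$ so that the system is square and generically nonsingular. Let $F\subseteq F_I$ be a minimal nonempty family with $r(F)=|F|$. It is connected, and by (P2) its run has $|F|$ open blocks. Denote their coordinates by $v_F$.

Fix generic forms for the lists outside $F$. Setting their rows and the auxiliary rows to zero expresses all other coordinates linearly in terms of $v_F$. In particular, $v_I=\pi(v_F)$ for a linear form $\pi$. We have $\pi\ne0$, because the unique representation of $v_I$ uses the rows of $F$.

Fix $E_0\in F$ and choose generic forms for $F\setminus\{E_0\}$. The rows other than that of $E_0$ have a one-dimensional kernel, spanned by $v^0$, say. By minimality, $r(F')>|F'|$ for every nonempty $F'\subseteq F\setminus\{E_0\}$. So Lemma 1 shows that any prescribed nonzero form in $v_F$ is generically nonzero at $v^0$. We may thus assume that $v_I^0\ne0$, and that the entries of $v_F^0$ are nonzero with distinct squares.

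By (P1) and Lemma 1, with $E_0$ counted twice, $\mathcal L_{E_0}$ has dimension at least two modulo the forms chosen for $F\setminus\{E_0\}$. Here all forms are taken in the class values. We can therefore choose $f_{E_0}$ independent of them with $f_{E_0}(\hat v^0)=0$.

At the resulting point $f^0$, the Jacobian has kernel $\mathbb Rv^0$. There is a nontrivial relation $\sum_{E\in F}\lambda_E\rho_E=0$, while

$$\varphi:=\sum_{E\in F}\lambda_Ef_E^0\ne0.$$

Since $\varphi$ vanishes on every $\hat v$, it has equal coefficients on $J^+$ and $J^-$. Number the blocks of the run $1,\dots,m$. For $1\le J<m$, let $\Psi_J$ be the sum of the coefficients of $\varphi$ on the blocks after $J$. The coefficients of $\varphi$ sum to zero, so the $\Psi_J$ are not all zero. Summation by parts in (13) gives

$$\varphi(b(v^0))=\sum_{J=1}^{m-1}\Psi_J\left\{(v_{J+1}^0)^2-(v_J^0)^2\right\}\Big(1-\sum_{c\in S\text{ in or before }J}w_c\Big). \tag{14}$$

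Every difference in braces is nonzero, because the run has at most one closed block.

Let $W$ be the subspace on which $w_c=0$ whenever $\hat v^0_c=0$. On $W$, the last factors in (14) are linearly independent affine functions, with one exception: those for $J=B-1$ and $J=B$ coincide if $B$ is an inner closed block. So (14) can vanish identically on $W$ only if such a block exists and

$$\Psi_{B-1}(v^0_{B-1})^2=\Psi_B(v^0_{B+1})^2\ne0. \tag{15}$$

If (15) holds, modify each $f^0_E$ with $E\in F$ as follows. Multiply its coefficients to the left of $B$ by a common number $\theta\neq1$ close to $1$, and adjust its coefficient on $B$ to keep the sum zero. A list that does not meet $B$ lies on one side and needs no adjustment.

This multiplies $\Psi_{B-1}$ by $\theta$, divides $v^0_{B-1}$ by $\theta$, and leaves $\Psi_B$ and $v^0_{B+1}$ unchanged. It destroys (15) and preserves the other properties of $f^0$. We can therefore choose $w^0\in W$ with $w^0\ge0$ and $\sum w_c^0<1$ at which (14) is nonzero.

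Let $\mathcal F(v)=0$ be the square system. Put $v=\xi\bar v$, where $\xi$ is a scalar and $\bar v-v^0$ lies in a fixed complement of $\mathbb Rv^0$. The map $\mathcal F(\xi\bar v)/\xi$ is analytic, and at $f^0$ it vanishes at $(\xi,\bar v)=(0,v^0)$.

At this point, with $w=w^0$, its derivative in $\bar v$ maps onto the hyperplane annihilated by $\lambda$. Applying $\lambda$ to its derivative in $\xi$ gives $\varphi(b(v^0))/2\ne0$. The implicit function theorem yields analytic solutions $\xi(f,w)$ and $\bar v(f,w)$ near $(f^0,w^0)$. They equal $0$ and $v^0$ whenever $f=f^0$. Moreover, $\xi\ne0$ whenever the rows at $f$ are independent, which holds on a dense open set of $f$.

Finally, let $T_1=\{a\in T:\hat v_a^0\ne0\}$. It is nonempty because it contains $I\cap T$. On $W$, only the terms with $a\in T_1$ remain in (7). The analytic functions $w_a(z_a-1)/\xi$, for $a\in T_1$, equal $w_a\hat v^0_a$ at $f=f^0$. So they are linearly independent functions of $w\in W$ for all $f$ near $f^0$. The same holds for the functions $w_a(z_a+1)$, which equal $2w_a$ at $f^0$.

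Hence, for nearby $f$ with independent rows, neither sum in (7) vanishes identically. This completes the proof of (a) and (b).

### Step 6: Running time

There are $O(p^2)$ lists. Each application of a rule reduces the number of classes, so there are at most $2|S|$ applications.

By Hall's marriage theorem, Rule 1 applies exactly when, after adding two copies of some live list, the live lists cannot be matched to distinct classes that they meet. A minimal family is found by deleting lists one at a time and repeating this test. Rule 2 requires only counting over $O(p^2)$ runs. □
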